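# How Deep Must Recursive Refinement Go? Each Level Halves the Digits Lost by a Randomized Least-Squares Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative sketching can be organized as a single refinement loop, as a recursion, or as any mixture of the two. These orders of computation agree in exact arithmetic but not in floating point. In this paper, we determine the worst-case backward error attainable by the best order with $d$ nested levels. With unit roundoff $u$ and condition number $\kappa\ll 1/u$, it is
$$u+\min\{\kappa\,u^{2-2^{1-d}},\ u^{1-2^{-d}}\},$$
up to factors depending on $d$ and polynomially on the dimensions. Thus *one loop loses half of the digits, two levels lose a quarter, and every further level halves the loss*. No fixed depth is backward stable, and $(1+o(1))\log_2\log_2(1/u)$ levels are necessary and sufficient to come within a logarithmic factor of $u$. The upper bound uses a simple stopping rule and holds for all rounding errors. The lower bound holds in actual round-to-nearest arithmetic, for every schedule and every number of steps. We also show that the non-pathological rounding assumption in the existing backward stability theory cannot be removed within the standard model of arithmetic.

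## 1. Introduction

Sketching is now a standard way to solve the overdetermined least-squares problem
$$x^\ast=\arg\min_{y\in\mathbb R^n}\|b-Ay\|\qquad(A\in\mathbb R^{m\times n},\ b\in\mathbb R^m).$$
One compresses $A$ to $SA$, factors $SA=QR$, and uses $R$ to precondition an iteration [12, 13]. The resulting solvers are fast, but experiments show that their backward error stagnates far above that of Householder QR [3, 11].

Xu and Lu [16] observed that this stagnation depends on the order of the computation. They wrote iterative sketching as an iterative refinement (SIR), introduced a recursive refinement (SRR) that evaluates the same geometric series, and placed the second inside the first (SIRR). The three methods have very different backward errors. They are only three of the many ways to nest refinement steps, which suggests the question of this paper:

> *How much backward stability can be gained by reordering the computation, and how many levels of recursion does it take?*

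We answer it with matching upper and lower bounds. The answer depends only on the nesting depth.

| Depth | Best worst-case backward error | Backward stable for $\kappa$ up to |
|---|---|---|
| 1 (iterative sketching) | $u^{1/2}$ | $1$ |
| 2 (inner and outer loop) | $u^{3/4}$ | $u^{-1/2}$ |
| 3 | $u^{7/8}$ | $u^{-3/4}$ |
| $d$ | $u^{1-2^{-d}}$ | $u^{-(1-2^{1-d})}$ |

The closest work is that of Epperly, Meier and Nakatsukasa [6], whose solvers FOSSILS and SPIR have two levels. Their proof of backward stability [6, Theorem 6.1] and the proof in [16] both use the *non-pathological rounding assumption*. For $\|A\|=\|b\|=1$, it requires, up to dimensional factors,
$$\|\hat x\|\gtrsim\|x^\ast\|+\kappa^2u\,\|b-Ax^\ast\|.\tag{1}$$
In other words, rounding must make the computed solution as large as perturbation theory allows. Epperly [4, Remark 23.3] notes that the assumption can be dropped to first order in $u$, but appears necessary for the higher-order terms. Our results describe what happens without it.

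Recursive refinement for square systems goes back to Kiełbasiński [10] in variable precision, and is studied in fixed precision in [15]. Fixed-precision refinement has recently been used to stabilize preconditioned normal equations for square systems [5] and the Kaczmarz method [2]. The effect of updating residuals instead of recomputing them is analyzed in [1, 8, 14], and our telescoping of residual errors follows that tradition. We know of no earlier sharp relation between depth and backward error.

**Notation.** The matrix $A$ has full column rank and condition number $\kappa$. We write $M=A^\top A$, $r^\ast=b-Ax^\ast$ and $\|g\|_\ast=\|M^{-1/2}g\|$, where $\|\cdot\|$ is the Euclidean or spectral norm. The unit roundoff is $u=2^{-p}$, and
$$\kappa_j=u^{-(1-2^{-j})},\qquad \beta_d(\kappa,u)=\min\{\kappa u^{2-2^{1-d}},\,u^{1-2^{-d}}\}.$$
In our results, $\lesssim$ hides only an absolute constant. In upper bounds we normalize $\|A\|=\|b\|=1$, so that
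$$\|g\|\le\|g\|_\ast\le\kappa\|g\|,\qquad \|My\|_\ast=\|Ay\|\le\|y\|\le\kappa\|Ay\|.$$
Overflow and underflow are ignored.

### 1.1 Contribution

We prove that depth $d$ attains backward error of order $u+\beta_d(\kappa,u)$ without assumption (1) (Theorem 3). Already for $d=1$ this gives iterative sketching a backward error of order $\sqrt u$, independently of $\kappa$, whereas forward stability [3] gives $\kappa u$. We then construct explicit problems on which no schedule of depth $d$ does better in round-to-nearest arithmetic (Theorem 4). The same exponent holds for almost every sufficiently accurate Gaussian sketch under worst-case rounding (Theorem 5), and this construction also applies to FOSSILS (Corollary 7).

## 2. Preliminary

**Meta-Algorithm.** Following [16], the approximate solver that is being refined is called the meta-algorithm. Our upper bound only requires that its computed output $\delta=\mathrm{ALG}(g)$ satisfy
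$$\|g-M\delta\|_\ast\le\tfrac14\|g\|_\ast.\tag{2}$$
It need not be linear. The *sketched meta-algorithm* is $\mathrm{ALG}(g)=R^{-1}(R^{-\top}g)$, evaluated by substitution. It satisfies (2) when the singular values of $AR^{-1}$ lie in $[0.9,1.1]$ and $\kappa u$ is sufficiently small relative to the dimensions.

**Backward Stability.** The backward error $\mathrm{BE}(\hat x)$ is the least Frobenius norm of $[\Delta A/\|A\|,\ \Delta b/\|b\|]$ such that $\hat x$ solves the least-squares problem with data $A+\Delta A$ and $b+\Delta b$. A solver is backward stable if $\mathrm{BE}(\hat x)\le\mathrm{poly}(m,n)\,u$. For normalized data and $r=b-A\hat x$, the Karlson–Waldén estimate
$$\widehat{\mathrm{BE}}=\big\|\big((1+\|\hat x\|^2)M+\|r\|^2I\big)^{-1/2}A^\top r\big\|$$
satisfies $\widehat{\mathrm{BE}}\le\mathrm{BE}\le\sqrt2\,\widehat{\mathrm{BE}}$ [7]. Part (a) below is a form of the criterion in [6, Corollary 2.9].

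**Lemma 1.** *(a) For normalized data, suppose $A^\top r=e+f$ with $\|e\|_\ast\le\alpha(1+\|\hat x\|)$ and $\|f\|\le\alpha'\|r\|$. Then $\mathrm{BE}(\hat x)\le2(\alpha+\alpha')$.*

*(b) For arbitrary data,*
$$\mathrm{BE}(\hat x)\ge\frac{\|A^\top r\|}{\sqrt2\,\|A\|\,(\|b\|+\|A\|\|\hat x\|)}.$$

**Numerical Stability.** In the *standard model*, each arithmetic operation has an arbitrary relative error of at most $u$. The usual bounds for matrix-vector products [9, §3.5] give the following.

**Fact.** For normalized data there is an $\varepsilon$ with $u\le\varepsilon\lesssim m\sqrt n\,u$ such that, when $\kappa\varepsilon\le1$:

- $\mathrm{fl}(A^\top(b-Ay))=A^\top(b-Ay)+e+f$, where $\|e\|_\ast\le\varepsilon\|y\|$ and $\|f\|\le\varepsilon\|b-Ay\|$.
- $\mathrm{fl}(c-A^\top(Ay))=c-My+e+f$, where $\|e\|_\ast\le\varepsilon\|y\|$ and $\|f\|\le\varepsilon(\|c\|_\ast+\|Ay\|)$.
- $y'=\mathrm{fl}(y+\delta)=y+\delta+a$, where $\|a\|\le\varepsilon\|y'\|$.

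Here $e$ collects the terms that contain the error of the product $Ay$, and $f$ collects the rest.

## 3. Randomized Solver As Nested Refinement

In this section, we define the orders of computation that we compare and give the stopping rule that attains the optimum.

### 3.1 Refinement of Depth $d$

> **Algorithm 1: Nested refinement of depth $d$.** The output is that of $\mathrm{Refine}_1$.
>
> $\mathrm{Refine}_1$ starts from an initial guess $y_0=x_0$. For $2\le j\le d$, $\mathrm{Refine}_j(c)$ starts from $y_0=0$ with $g_0=c$.
>
> For $k=0,1,2,\dots$:
> 1. Form $g_k=A^\top(b-Ay_k)$ if $j=1$, and $g_k=c-A^\top(Ay_k)$ if $j\ge2$.
> 2. Set $\delta_k=\mathrm{ALG}(g_k)$. If $j<d$, one may instead set $\delta_k=\mathrm{Refine}_{j+1}(g_k)$.
> 3. Set $y_{k+1}=y_k+\delta_k$. Either return $y_{k+1}$ or continue.

A *schedule* is a rule for making the choices in steps 2 and 3. It may depend on the data and on everything computed so far.

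With the sketched meta-algorithm and exact arithmetic, every schedule produces an iterate of iterative sketching. SIR has depth 1. The recursion $\mathrm{SRR}_N$ of [16] consists of $N$ nested loops of two steps each, so SIRR has depth $N+1$.

### 3.2 The Record Rule

Rounding errors are proportional to the norms of recent iterates, while the backward error is measured against the norm of the last one. A loop should therefore not stop just after its iterates have shrunk.

For a given call, let $\bar x$ be the sum of the current iterates of the calls enclosing it, with $\bar x=0$ at level 1. Let $X_k$ be any number within a factor 2 of $1+\|\bar x+y_k\|$.

> **Record rule.** Always recurse when $j<d$. Return $y_K$ at the first $K\ge p$ for which
> $$2^KX_K=\max_{0\le k\le K}2^kX_k.$$

## 4. Nested Refinement in Floating Point Arithmetic

### 4.1 Each Level Halves the Loss

An error $f$ in a residual can have $\|f\|_\ast$ as large as $\kappa\|f\|$. The next lemma shows that such amplification forces a long correction. Under the record rule, a long correction in turn forces a large solution, which relaxes the backward error criterion.

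**Lemma 2.** *If $\delta$ satisfies (2) and $g=z+f$, then*
$$\|g\|_\ast\le\tfrac53\|z\|_\ast+\sqrt{\tfrac43\|\delta\|\,\|f\|}.$$

As a result, a level that receives a residual of relative size $t$ passes down one of size about $\sqrt{ut}$. Applying this map $d$ times gives our upper bound.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $d\kappa\varepsilon\le c_0$, that $\|Ax_0\|\le3\|b\|$, and that the meta-algorithm satisfies (2). Then, for all rounding errors allowed by the standard model, Algorithm 1 with the record rule calls the meta-algorithm at most $(2p)^d$ times and returns $\hat x$ with*
$$\mathrm{BE}(\hat x)\lesssim d\varepsilon+\beta_d(\kappa,\varepsilon).$$

**Remark 1.** With the sketched meta-algorithm and fixed $d$, the cost after computing $R$ is $O(mn\log^d(1/u))$. We have not optimized the number of steps.

### 4.2 No Schedule Does Better

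We next show that Theorem 3 is sharp in actual arithmetic. Consider binary arithmetic with $p$ significant bits, rounding to nearest with any rule for ties, and inner products summed from left to right.

**Theorem 4.** *Let $d\ge1$, $p\ge4d+20$, and $\max\{16,\kappa_{d-1}\}\le\bar\kappa\le\kappa_d$. There are floating point data $A\in\mathbb R^{(5d+5)\times(2d+1)}$ and $b$, and an upper triangular floating point matrix $R$, such that:*

- *$\kappa\le\bar\kappa$, and the singular values of $AR^{-1}$ lie in $[63/64,\,65/64]$;*
- *with the sketched meta-algorithm and $x_0=0$, every level-1 iterate $\hat x$ of every schedule of depth $d$ satisfies*
$$\mathrm{BE}(\hat x)\gtrsim64^{-d}\beta_d(\bar\kappa,u).$$

**Remark 2.** This $R$ is the triangular factor of any sketch with $S[A\ b]=\mathrm{diag}(R,\|b\|)$. Such a sketch has distortion at most $1/63$ on the range of $A$, and its sketch-and-solve guess $(SA)^\dagger Sb$ is $0$. The arithmetic is deterministic, so even an exhaustive search over schedules cannot beat the bound.

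Theorem 4 uses one specific preconditioner. The next result shows that drawing the sketch at random does not improve the exponent in the standard model.

**Theorem 5.** *Fix $d\ge1$, $m\ge d+2$ and $s\ge d+1$. There are a matrix $U\in\mathbb R^{m\times(d+1)}$ with orthonormal columns, a vector $b$, and, for each $u\le1/(4m)$, a matrix $A$ with the same range as $U$ and with $\kappa=O_d(\kappa_d)$, such that the following holds.*

*For almost every Gaussian sketch $S\in\mathbb R^{s\times m}$ with $\|I-(U^\top S^\top SU)^{-1}\|\le1/2$, there is a constant $c_S>0$, independent of $u$, such that every schedule of depth $d$ has a run in the standard model in which all level-1 iterates satisfy*
$$\mathrm{BE}(\hat x)\ge c_S\,u^{1-2^{-d}}.$$
*Here the meta-algorithm is the sketched one, and $x_0$ is either $0$ or $(SA)^\dagger Sb$.*

For fixed $d$, both families are numerically of full rank, since $\kappa_du=u^{2^{-d}}\to0$.

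### 4.3 The Depth of a Backward Stable Solver

**Corollary 6.** *The upper bounds below are under the hypotheses of Theorem 3.*

*(a) A fixed depth $d$ is backward stable for $\kappa\le\kappa_{d-1}$. For $16\le\Lambda\le u^{-2^{-d}}$, there is a problem with $\kappa\le\Lambda\kappa_{d-1}$ on which every schedule of depth $d$ has backward error $\Omega_d(\Lambda u)$, provided $p\ge 4d+20$.*

*(b) Depth $\lceil\log_2p\rceil$ gives $\mathrm{BE}(\hat x)\lesssim\varepsilon\log p$. Conversely, for every $C$ there is a $C'$ such that, for large $p$ and*
$$d\le\log_2p-\log_2\log_2p-C',$$
*there is a problem of dimensions $O(\log p)$ with $\kappa u\le p^{-C}$ on which every schedule of depth $d$ has backward error at least $p^Cu$.*

## 5. Comparison with SIRR and FOSSILS

**SIRR.** Theorem 4 applies directly to SIRR with the sketched meta-algorithm and inner solver $\mathrm{SRR}_N$. For fixed $N$, its worst-case backward error is at least of order $u^{1-2^{-N-1}}$, however many outer steps it takes. Theorem 3 supports the use of recursion advocated in [16]: an extra level achieves something that extra iterations cannot.

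**FOSSILS.** An outer step of FOSSILS [6, Algorithm 2] forms $c=R^{-\top}A^\top(b-Ax)$, runs a fixed number of steps
$$z_{k+1}=z_k+\alpha\big(c-R^{-\top}(A^\top(A(R^{-1}z_k)))\big)+\beta(z_k-z_{k-1}),$$
and adds $R^{-1}z$ to $x$, where $z$ is the last inner iterate. Because of the momentum term it is not an instance of Algorithm 1, but the same obstruction applies.

**Corollary 7.** *Take the problems, sketches and initial guesses of Theorem 5 with $d=2$, and fix $\alpha>0$ and $\beta$. Suppose that, in exact arithmetic, the last two inner iterates have relative error at most $u$ for every $c$. Then there is a constant $c'>0$ such that, for all sufficiently small $u$, FOSSILS has a run in the standard model with*
$$\mathrm{BE}(\hat x)\ge c'u^{3/4}$$
*after every outer step, however many are taken.*

**Remark 3.** This is consistent with the conditional theorem of [6]. In our run $\|\hat x\|=O(1)$, while (1) requires a norm of order $u^{-1/2}$. The corollary shows that no proof based on the standard model alone can remove (1).

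**Remark 4 (Scope).** Theorem 4 combines actual rounding with a chosen sketch, and Theorem 5 combines a random sketch with chosen rounding. We do not prove a lower bound for actual rounding and a random sketch together. The lower bounds do not cover Krylov meta-algorithms or solvers that modify the problem. They determine exponents of $u$, and their constants are not tuned to double precision.

## Organization of the Appendix

Sections A.1–A.3 prove the two lemmas and the upper bound. Sections A.4 and A.5 give the two lower-bound constructions, and Section A.6 derives the corollaries. Auxiliary notation is local to each proof.

## A. Proof of Main Results

### A.1 Proof of Lemma 1

Both sides of (b) are invariant under rescaling, so we may assume normalized data throughout. Let $N=(1+\|\hat x\|^2)M+\|r\|^2I$.

We have $N\succeq\frac12(1+\|\hat x\|)^2M$ and $N\succeq\|r\|^2I$. Hence $\widehat{\mathrm{BE}}\le\sqrt2\alpha+\alpha'$, which gives (a). Since $\|r\|\le1+\|\hat x\|$, we also have $N\preceq2(1+\|\hat x\|)^2I$, which gives (b). ∎

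### A.2 Proof of Lemma 2

Put $G=\|g\|_\ast$. Condition (2) gives $\delta^\top g\ge\frac34G^2$ and $\|A\delta\|\le\frac54G$. Therefore
$$\tfrac34G^2\le\delta^\top z+\delta^\top f\le\tfrac54G\|z\|_\ast+\|\delta\|\|f\|.$$
The claim follows because $G^2\le aG+b$ implies $G\le a+\sqrt b$ for $a,b\ge0$. ∎

### A.3 Proof of Theorem 3

Within a call, let $e_k+f_k$ be the error in the computed residual $g_k$, and let $a_k$ be the error in forming $y_{k+1}$, as in the Fact. Put $G_k=\|g_k\|_\ast$, and let $E_k$ be the $\ast$-norm of the exact residual of $y_k$. The letter $C$ denotes absolute constants.

**Step 1: Crude bounds and termination.** If the corrections of a call satisfy (2), then
$$G_k\le E_k+\|e_k+f_k\|_\ast,\qquad E_{k+1}\le\tfrac14E_k+\tfrac54\|e_k+f_k\|_\ast+\|a_k\|.\tag{3}$$

Consider a call at level $j\ge2$ with $t=\|c\|_\ast=E_0$. While $E_k\le t$, we have $\|Ay_k\|\le2t$, and the error terms in (3) are at most $C\kappa\varepsilon t$. For small $c_0$, induction on $k$ gives
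$$\|Ay_k\|\le2t,\qquad G_k\le t/2\quad(k\ge1),\qquad E_k\le t/4\quad(k\ge2).\tag{4}$$
The last inequality says that the output of the call again satisfies (2). By induction from level $d$ upward, all corrections satisfy (2).

At level 1 we have $\|b-Ay_k\|\le\|r^\ast\|+E_k$, so (3) gives
$$E_{k+1}\le\tfrac13E_k+C\kappa\varepsilon\|r^\ast\|+C\varepsilon(\|y_k\|+\|y_{k+1}\|).\tag{5}$$
Since $E_0\le4$ and $\|y_k\|\le\kappa(1+E_k)$, it follows that $E_k,G_k\lesssim1$ at level 1.

By (4), an inner call with a nonzero current iterate passes down a residual at most half as large as its input. The current iterates of all active calls therefore have total norm at most $C\kappa$. Summing them in floating point gives an error of at most $Cd\kappa\varepsilon\le1/4$, so the floating point value of $1+\|\bar x+y_k\|$ is an admissible $X_k$.

It also follows that $1/2\le X_k\le C\kappa$. A maximizer $K$ of $2^kX_k$ over $0\le k\le2p$ then satisfies
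$$2^K\ge\frac{2^{2p}}{2C\kappa}\ge2^p.$$
Hence every call returns within $2p$ steps.

**Step 2: The last calls have small iterates.** Put $X=1+\|\hat x\|$. From now on we consider only the last call at each level $j$. Write $\bar x_j$ for its enclosing sum and $K=K_j$ for its stopping index.

The vector $\bar x_j+y_K$ differs from $\hat x$ only by the errors of the remaining $j-1$ additions, which total at most $1$. Thus $X_K\lesssim X$, and the record rule gives $\|\bar x_j+y_k\|\lesssim2^{K-k}X$.

Now $\bar x_1=0$ and $\bar x_{j+1}=\bar x_j+y_{K-1}$. Taking $k=K-1$ shows that $\|\bar x_j\|\lesssim X$ for all $j$. Consequently, with a constant independent of $j$,
$$\|y_k\|\lesssim2^{K-k}X\quad(k\le K),\qquad\|\delta_k\|\lesssim2^{K-k}X\quad(k<K).\tag{6}$$

**Step 3: The square-root recursion.** Let $t_j=G_{K-1}$ for the last call at level $j$, and put $t_0=1$. For $j\ge2$, the input of that call has $\ast$-norm $t_{j-1}$. Step 1 gives $t_d\le\dots\le t_1\lesssim1$, and $\|f_k\|\lesssim\varepsilon t_{j-1}$ at level $j$.

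Subtracting consecutive residuals yields
$$g_{k+1}=\underbrace{(g_k-M\delta_k)-Ma_k+e_{k+1}-e_k}_{z}+\underbrace{f_{k+1}-f_k}_{f}.$$
We bound $G_{k+1}$ both by Lemma 2, applied with $\delta_{k+1}$, and by $\|z\|_\ast+\kappa\|f\|$. With (6), this gives for $k\le K-2$
$$G_{k+1}\le\tfrac5{12}G_k+C\,2^{K-k}\Big(\varepsilon X+\min\big\{\kappa\varepsilon t_{j-1},\sqrt{\varepsilon t_{j-1}X}\big\}\Big).$$
Since $2\cdot\frac5{12}<1$ and $(5/12)^{K-1}G_0\lesssim u$, summing the recursion gives
$$\frac{t_j}X\le C_1\Big(\varepsilon+\min\Big\{\kappa\varepsilon\frac{t_{j-1}}X,\ \sqrt{\varepsilon\frac{t_{j-1}}X}\Big\}\Big)$$
for an absolute constant $C_1\ge1$.

The second term of the minimum gives $t_j/X\le4C_1^2\varepsilon^{1-2^{-j}}$ by induction on $j$. Using also the first term at $j=d$, we obtain
$$t_d\lesssim\big(\varepsilon+\beta_d(\kappa,\varepsilon)\big)X.\tag{7}$$

**Step 4: Telescoping.** The exact residual of the output of a call equals
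$$(g_{K-1}-M\delta_{K-1})-e_{K-1}-f_{K-1}-Ma_{K-1}.$$
For $j<d$, the term in parentheses is the exact residual of the output of the last call at level $j+1$. For $j=d$, its $\ast$-norm is at most $t_d/4$. By (6), we can therefore write $A^\top(b-A\hat x)=e+f$ with
$$\|e\|_\ast\lesssim t_d+d\varepsilon X,\qquad\|f\|\lesssim\varepsilon(\|r^\ast\|+E)+d\varepsilon t_1,$$
where $E$ is the value of $E_{K-1}$ at level 1.

Summing (5) with the help of (6) gives $E\lesssim\|r^\ast\|+\varepsilon X$. By (3), the same bound holds for $t_1$. There are two cases.

- If $\|r^\ast\|\ge\varepsilon X$, then $\|f\|\lesssim d\varepsilon\|r^\ast\|\le d\varepsilon\|b-A\hat x\|$.
- Otherwise $\|f\|_\ast\lesssim d\kappa\varepsilon^2X\le\varepsilon X$, and we absorb $f$ into $e$.

Lemma 1(a) and (7) complete the proof. ∎

### A.4 Proof of Theorem 4

We build a chain of $d$ coordinates in which a nonzero coordinate $j-1$ causes coordinate $j$ to be rounded to a coarse grid. The target of coordinate $j$ lies between grid points, so its computed residual cannot vanish. Each inner level removes only one coordinate from the chain.

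**Step 1: The data.** For $1\le j<d$, let $\sigma_j$ be the power of two in $[8/\kappa_j,16/\kappa_j)$. Let $\sigma_d$ be the power of two in $[8/\bar\kappa,16/\bar\kappa)$. Define powers of two $s_j$ by
$$s_0=\tfrac14,\qquad\sigma_js_j=8u\,s_{j-1}.\tag{8}$$
Since $\prod_{i=1}^j(u\kappa_i)=1/\kappa_j$, we have for $1\le j\le d$
$$8/\bar\kappa\le\sigma_j\le1,\qquad s_j\le\sigma_j,\qquad s_j^2\le u/16,\qquad s_d\ge2^{-d-2}\beta_d(\bar\kappa,u).\tag{9}$$
Put
$$h_\ell=16^{-\ell},\quad\tau_\ell=\sum_{i=\ell}^dh_i,\quad\eta=\tfrac1{64},\quad v=\tfrac32(1,1,1,1)^\top,\quad w=\tfrac12(1,-1,1,-1)^\top.$$
Thus $\tau_{d+1}=0$ and $\tau_\ell\le\frac{16}{15}h_\ell$.

The rows are ordered as blocks $B_d,\dots,B_0$ of four rows each, followed by single rows $o_1,\dots,o_{d+1}$. The columns are ordered as $P_d,Q_d,\dots,P_1,Q_1,Z$. The nonzero entries are as follows.

- $P_j$ equals $v$ on $B_{j-1}$.
- $Q_j$ equals $\sigma_jw$ on $B_j$, $v$ on $B_{j-1}$, and $\sigma_js_j\tau_0$ on $o_j$.
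- $Z$ equals $1$ on $o_{d+1}$.
- $b$ equals $-s_0w$ on $B_0$, $1$ on $o_1,\dots,o_d$, and $s_d$ on $o_{d+1}$.

Let $R_0$ be block diagonal, with block $\left(\begin{smallmatrix}3&3\\0&\sigma_j\end{smallmatrix}\right)$ for $(P_j,Q_j)$ and block $1$ for $Z$. Obtain $R$ by inserting the entry $\eta$ at position $(Q_d,Z)$.

The matrix $M$ is block diagonal. Its last block is $1$, and its block for $(P_j,Q_j)$ has trace at most $20$ and determinant at least $9\sigma_j^2$. Hence $\|A\|^2\le20$ and $\kappa\le20/(3\min_j\sigma_j)\le\bar\kappa$.

The columns of $AR_0^{-1}$ are orthogonal, with squared norms in $[1,1+u]$. The matrix $R_0R^{-1}$ is the identity with one off-diagonal entry $-\eta$, so its extreme singular values are $\sqrt{1+\eta^2/4}\pm\eta/2$. This proves the first assertion.

**Step 2: Coordinates and invariants.** We describe an iterate by a vector $\zeta\in\mathbb R^{d+1}$ and a residual by a vector $\gamma\in\mathbb R^{d+1}$:

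| | entry $P_j$ | entry $Q_j$ | entry $Z$ |
|---|---|---|---|
| iterate | $-(s_j/\sigma_j)\zeta_j$ | $(s_j/\sigma_j)\zeta_j$ | $s_d\zeta_{d+1}$ |
| residual | $0$ | $\sigma_js_j\gamma_j$ | $s_d\gamma_{d+1}$ |

Write $\tilde\zeta_j=\zeta_j$ for $j<d$, and $\tilde\zeta_d=\zeta_d+\eta\zeta_{d+1}$.

For $1\le a\le d$ and $0\le\ell\le a$, say that $\gamma$ has *type* $(\ell,a)$ if
$$\gamma_j=0\ \ (j<a),\qquad\gamma_j=\pm h_\ell+\tau_{\ell+1}\ \ (a\le j\le d),\qquad\gamma_{d+1}\in\eta h_d\mathbb Z\cap[-h_\ell,h_\ell].$$
The signs may depend on $j$. With the same signs, put $\theta_j=\pm h_\ell+h_{\ell+1}$. Say that $\zeta\in\eta^2h_d\mathbb Z^{d+1}$ *answers* $\gamma$ if:

- (I1) $|\tilde\zeta_j-\theta_j|\le\frac32h_{\ell+1}$ for $a\le j\le d$;
- (I2) $\zeta_{d+1}=\gamma_{d+1}-\eta\omega$ for a nonzero $\omega\in h_d\mathbb Z$ with $|\omega|\le\tau_\ell$;
- (I3) $\tilde\zeta_j=\gamma_j$ for $j\le a$.

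Condition (I2) gives $|\zeta_{d+1}|\le\frac{61}{60}h_\ell$. Together with (I1), this implies for $a\le j\le d$
$$|\zeta_j-\tilde\zeta_j|\le0.26\,h_{\ell+1},\qquad|\zeta_j-\theta_j|<2h_{\ell+1},\qquad0.8\,h_\ell\le|\zeta_j|\le1.2\,h_\ell.\tag{10}$$

All these coordinates are multiples of $2^{-4d-12}$ of magnitude at most 2, and all scale factors in the table are powers of two. Since $p\ge4d+20$, adding or subtracting two such coordinates, or multiplying one by 3, is exact.

**Step 3: The meta-algorithm answers its input.** On a residual of type $(\ell,a)$, both substitutions are exact. They give
$$\tilde\zeta_j=\gamma_j\quad(j\le d),\qquad\zeta_{d+1}=\gamma_{d+1}-\eta\gamma_d.$$
Thus (I3) holds, (I1) follows from $|\tau_{\ell+1}-h_{\ell+1}|\le h_{\ell+1}$, and (I2) holds with $\omega=\gamma_d$.

**Step 4: Computed residuals.** Suppose that an inner call has input $\gamma$ of type $(\ell,a)$ with $a<d$, and that its iterate $\zeta$ answers $\gamma$. Set $\zeta_0=0$. Let $[\zeta_j]$ denote a nearest multiple of $2h_{\ell+1}$, with ties resolved either way. We claim that the computed residual is
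$$\gamma'_j=0\ \ (j\le a),\qquad\gamma'_j=\gamma_j-[\zeta_j]\ \ (a<j\le d),\qquad\gamma'_{d+1}=\eta\omega.\tag{11}$$

First consider $Ay$. In a row of $B_j$ with $j<d$, the contributions of $P_{j+1}$ and $Q_{j+1}$ come first and cancel exactly. So for every $0\le j\le d$ the computed $Ay$ equals $s_j\zeta_jw$ on $B_j$. It equals $\mathrm{fl}(s_j^2\tau_0\zeta_j)$ on $o_j$ for $1\le j\le d$, and $s_d\zeta_{d+1}$ on $o_{d+1}$.

Next consider the product with $A^\top$, and put $T=\frac34s_{j-1}\zeta_{j-1}$. The entry $P_j$ is $T-T+T-T=0$. For the entry $Q_j$, block $B_j$ first produces $V=\sigma_js_j\zeta_j$ exactly. Block $B_{j-1}$ then adds $T,-T,T,-T$ in turn.

If $j\le a$, then $T=0$ by (I3), and the sum stays $V$.

If $j>a$, then (8) and (10) give
$$0.6\,s_{j-1}h_\ell\le|T|\le0.9\,s_{j-1}h_\ell,\qquad|V|\le10u\,s_{j-1}h_\ell.$$
Both $|T|$ and $|T+V|$ therefore lie in $(\frac12s_{j-1}h_\ell,\ s_{j-1}h_\ell)$. The floating point numbers in this interval are the multiples of $us_{j-1}h_\ell=2h_{\ell+1}\sigma_js_j$, and $|T|$ is one of them. Hence $\mathrm{fl}(V+T)=T+\sigma_js_j[\zeta_j]$. The next three additions are exact and leave $\sigma_js_j[\zeta_j]$.

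Finally, row $o_j$ adds a term of magnitude at most $u|V|/12$, by (9). The running sum has magnitude at least $|V|/2$, and a relative change below $u/2$ is lost in rounding to nearest. So this term leaves the sum unchanged. The subtraction from the input is exact, and (11) follows from (I2) and (I3).

Level 1 is similar. The residual of $x_0=0$ is computed exactly as
$$\gamma=(\tau_0,\dots,\tau_0,1),$$
which has type $(0,1)$. Suppose that a later iterate $\zeta\in\eta^2h_d\mathbb Z^{d+1}$ satisfies (I1) and (I2) for this $\gamma$, and now set $\zeta_0=1$. The computed $b-Ay$ equals $-s_j\zeta_jw$ on $B_j$ and $s_d(1-\zeta_{d+1})$ on $o_{d+1}$. On $o_1,\dots,o_d$ it equals exactly $1$, by (9). The preceding calculation then gives
$$\gamma'_j=\gamma_j-[\zeta_j]\ \ (1\le j\le d),\qquad\gamma'_{d+1}=\eta\omega.\tag{12}$$

**Step 5: The invariants persist.** Put $h=h_{\ell+1}$, and consider a coordinate $j$ that is rounded in (11) or (12). The number $\theta_j$ is an odd multiple of $h$, and $|\zeta_j-\theta_j|<2h$. So
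$$[\zeta_j]=\theta_j-\chi h\quad\text{for a sign $\chi$ with}\quad\chi(\zeta_j-\theta_j)\le0.$$
Since $\gamma_j=\theta_j+\tau_{\ell+2}$, we get $\gamma'_j=\chi h+\tau_{\ell+2}$. Also $|\gamma'_{d+1}|\le h_\ell/60\le h$. Thus $\gamma'$ has type $(\ell+1,a+1)$ in (11), and type $(1,1)$ in (12).

Let $\zeta'$ answer $\gamma'$. The sum $\zeta+\zeta'$ is computed exactly. For a rounded coordinate, (I1) and (10) give
$$\chi(\tilde\zeta_j-\theta_j)\in[-1.5h,\ 0.26h],\qquad\chi\tilde\zeta'_j\in\big[\tfrac{27}{32}h,\ \tfrac{37}{32}h\big].$$
The sum of these two quantities lies in $[-0.66h,\,1.42h]$, so (I1) persists.

In an inner call, $\tilde\zeta'_j=\gamma'_j=0$ for $j\le a$, so (I1) and (I3) persist for those coordinates. Moreover,
$$\zeta_{d+1}+\zeta'_{d+1}=(\gamma_{d+1}-\eta\omega)+(\eta\omega-\eta\omega')=\gamma_{d+1}-\eta\omega',$$
so (I2) persists as well.

We now claim that a call at level $i\ge2$ answers every input of type $(\ell,a)$ with $a\le i-1$. Use downward induction on $i$ and, within a call, induction on the steps. Each residual of the call has a type whose second index is at most $i$. Its correction answers it, either by Step 3 or by the claim at level $i+1$. The first iterate is the first correction, so it answers the input. The later iterates do so by the argument above. This proves the claim.

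The same argument shows that every level-1 iterate after $x_0$ satisfies (I1) and (I2).

**Step 6: The backward error.** The entry $Z$ of the exact vector $A^\top(b-A\hat x)$ is $s_d(1-\zeta_{d+1})$. It equals $s_d$ at $x_0$ and $s_d\eta\omega$ afterwards. Its magnitude is therefore always at least $s_d\eta h_d$.

On the other hand, $\|A\|\lesssim1$, and $\|b\|,\|\hat x\|\lesssim\sqrt d$ by (9) and (10). Lemma 1(b) and (9) give
$$\mathrm{BE}(\hat x)\gtrsim32^{-d}d^{-1/2}\beta_d(\bar\kappa,u)\ge64^{-d}\beta_d(\bar\kappa,u).\qquad∎$$

### A.5 Proof of Theorem 5

**Step 1: The data.** Choose orthonormal vectors $q_0,\dots,q_{d+1}\in\mathbb R^m$ with $q_0=(1,\dots,1)^\top/\sqrt m$. Put $\sigma_j=1/\kappa_j$ and
$$U=[q_0,\dots,q_d],\qquad A=[q_0,\ q_0+\sigma_1q_1,\ \dots,\ q_0+\sigma_dq_d]=UD,\qquad b=q_0+q_{d+1}.$$
Let $\mathbf e_0,\dots,\mathbf e_d$ be the coordinate vectors. Then $D\mathbf e_0=\mathbf e_0=x^\ast$, and $D^{-1}\mathbf e_j=(\mathbf e_j-\mathbf e_0)/\sigma_j$ for $j\ge1$. Hence $\|A\|=O_d(1)$ and $\|D^{-1}\|=O_d(\kappa_d)$.

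Use the coordinates $\zeta=Dy$ for iterates and $\gamma=D^{-\top}g$ for residuals. Then $M$ becomes the identity, entry $0$ of $g$ equals $\gamma_0$, and the meta-algorithm becomes
$$\gamma\mapsto(I-H)\gamma,\qquad H=I-(U^\top S^\top SU)^{-1}.$$
Put $\lambda=\|H\|\le1/2$. The initial residual $\gamma^0$ is either $\mathbf e_0$ or $-(SU)^\dagger Sq_{d+1}$. Neither $H$ nor $\gamma^0$ depends on $u$.

Almost surely, $\mathbf e_0^\top\gamma^0\ne0$ and there is a $c\in(0,1]$ such that
$$|\mathbf e_0^\top H^k\xi|\ge c\lambda^k\qquad\text{for all }k\ge1\text{ and }\xi\in\{\gamma^0,\mathbf e_1,\dots,\mathbf e_d\}.\tag{13}$$
To see this, note that $H$ has an orthogonally invariant density on symmetric matrices. Almost surely it has a unique eigenvalue of largest modulus, whose eigenvector has no zero entry, and none of the nonzero polynomials $\mathbf e_0^\top H^k\mathbf e_j$ vanishes. Each sequence $|\mathbf e_0^\top H^k\mathbf e_j|/\lambda^k$ is then positive with a positive limit. The same holds for $\xi=(SU)^\dagger Sq_{d+1}$, which is a nondegenerate Gaussian vector conditionally on $SU$.

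Define
$$B=2+\|\gamma^0\|,\qquad\rho=\frac c{4B},\qquad\mu=\frac{c\rho}{16m},\qquad s_j=\frac{\mu^j}{\kappa_j}\quad(0\le j\le d).$$
Then $s_j\le\mu s_{j-1}$ and $\sigma_js_j=\mu us_{j-1}$.

**Step 2: Available rounding errors.** Since $u\le1/(4m)$, all entries of $A$ are at least $1/(2\sqrt m)$. By perturbing the scalar products in entry $j$ of $A^\top z$, the standard model can produce any error of magnitude up to $u\|z\|/(2\sqrt m)$ in that entry.

For $j\ge1$, an error $\pm\sigma_js_j$ in entry $j$ of $g$ is an error $\pm s_j\mathbf e_j$ in $\gamma$. It is therefore available whenever
$$\|z\|\ge2\sqrt m\,\mu s_{j-1}.\tag{14}$$
We let all other operations be exact.

**Step 3: The choice of errors.** Number the calls to the meta-algorithm $i=0,1,\dots$, and let $\gamma^i$ be their inputs. Between calls $i-1$ and $i$, exactly one new residual is formed, at some level $\ell_i$, and it is passed down unchanged. Put $\ell_0=1$, and let the first residual be exact.

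The error committed in a level-$j$ residual will always be $0$ or $s_j\mathbf e_j$. Let $\phi^i$ be the sum of these errors over the current residuals of the calls active at time $i$.

If all active calls return after call $i$, linearity shows that the output satisfies
$$D\hat x=\mathbf e_0-H\gamma^i+\phi^i.\tag{15}$$
If the computation continues, then
$$\gamma^{i+1}=H\gamma^i+\phi^{i+1}-\phi^i.\tag{16}$$

We maintain an amplitude $a_i$, starting from $a_0=1$. At time $i\ge1$, with $\ell=\ell_i$, we proceed as follows.

- If $\lambda a_{i-1}\ge\rho s_\ell$, repeat the previous error of this level-$\ell$ call, and put $a_i=\lambda a_{i-1}$.
- Otherwise, *switch* that error between $0$ and $s_\ell\mathbf e_\ell$, and put $a_i=s_\ell$.

In both cases $a_i\ge\rho s_{\ell_i}$. Apart from a possible switch, $\phi^i-\phi^{i-1}$ consists of the discarded errors of deeper levels. Their total norm is at most $2\mu s_{\ell_i}$.

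**Step 4: The invariant.** Let $i_0\le i$ be the time of the last switch, and let $\xi=\pm\mathbf e_{\ell_{i_0}}$ be its direction. If there has been no switch, put $i_0=0$ and $\xi=\gamma^0$. We claim that
$$\big\|\gamma^i/a_i-(H/\lambda)^{i-i_0}\xi\big\|\le c/2.\tag{17}$$
By (13), this implies
$$|\mathbf e_0^\top H\gamma^i|\ge\tfrac12c\lambda a_i,\qquad\tfrac12ca_i\le\|\gamma^i\|\le Ba_i.\tag{18}$$

We prove (17) by induction on $i$, unrolling (16) from time $i_0$. If $i_0>0$, the term $H\gamma^{i_0-1}$ contributes at most $\lambda Ba_{i_0-1}/a_{i_0}\le B\rho=c/4$.

The errors discarded at a time $k\in[i_0,i]$ contribute at most $2\mu s_{\ell_k}/a_k\le2\mu/\rho$. On this interval $a_k$ decreases by a factor of at least 2 per step. The contributions with a given value of $\ell_k$ therefore sum to at most $4\mu/\rho$. The total over all levels is at most $4d\mu/\rho\le c/4$, which proves (17).

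**Step 5: The chosen errors are available.** At level 1, (14) holds because $\|b-Ay\|\ge1$.

Consider a call at level $\ell\ge2$ whose first use of the meta-algorithm is at time $k$. Then $\ell_k\le\ell-1$, so by (18) its input satisfies
$$\|\gamma^k\|\ge\tfrac12c\rho s_{\ell-1}\ge8s_\ell.$$
Any two values of $\phi$ during this call differ by at most $2s_\ell\le\|\gamma^k\|/4$. By (16), $\|\gamma^i\|\le\|\gamma^k\|$ throughout the call.

An iterate of this call formed after time $i$ has coordinates $\gamma^k-H\gamma^i+\phi^i-\phi^k$. Hence
$$\|Ay\|\ge\tfrac14\|\gamma^k\|\ge\tfrac18c\rho s_{\ell-1}=2m\mu s_{\ell-1},$$
and (14) holds.

**Step 6: The backward error.** We have $\|D^{-1}\phi^i\|\le\sqrt2\sum_{j\ge1}\mu^j\le1$. By (15) and (18), $\|\hat x\|\le C(1+\kappa_da_i)$, where $C$ is independent of $u$ and of the schedule.

Entry $0$ of the exact vector $A^\top(b-A\hat x)$ is $\mathbf e_0^\top H\gamma^i$. Lemma 1(b) and (18) therefore give
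$$\mathrm{BE}(\hat x)\ge\frac{c''a_i}{1+\kappa_da_i},$$
with $c''>0$ also independent of $u$ and of the schedule. The right side increases with $a_i$, and $a_i\ge\rho\mu^d/\kappa_d$. Hence $\mathrm{BE}(\hat x)\ge c_S/\kappa_d$.

The initial guess obeys a bound of the same form, because $\mathbf e_0^\top\gamma^0\ne0$ and $\|x_0\|=O(\kappa_d)$. ∎

### A.6 Proof of Corollaries 6 and 7

**Corollary 6.** If $\kappa\le\kappa_{d-1}$, then $\beta_d(\kappa,\varepsilon)\le(\varepsilon/u)^2u$, so Theorem 3 gives backward stability. For the second claim of (a), apply Theorem 4 with $\bar\kappa=\Lambda\kappa_{d-1}$, for which $\beta_d(\bar\kappa,u)=\Lambda u$.

If $2^d\ge p$, then $\varepsilon^{1-2^{-d}}\le2\varepsilon$, which gives the first claim of (b). For the converse, apply Theorem 4 with $\bar\kappa=\kappa_d$. The hypothesis on $d$ gives $p/2^d\ge2^{C'}\log_2p$ and $64^d\le p^6$. Thus
$$\kappa u\le p^{-2^{C'}},\qquad\mathrm{BE}(\hat x)\gtrsim p^{2^{C'}-6}u.$$
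It suffices to take $2^{C'}\ge C+7$. ∎

**Corollary 7.** We use the notation of Section A.5, so $s_1=\mu u^{1/2}$ and $s_2=\mu^2u^{3/4}$. Constants below are independent of $u$ and of the outer step.

In outer step $i\ge0$, commit the error $(-1)^is_1\mathbf e_1$ in the outer residual. In the last inner step, commit the error $s_2\mathbf e_2$ in the inner residual, through the product with $A^\top$. Let everything else be exact.

If $\zeta^i$ denotes the outer iterate, the exact solution of the inner problem has coordinates $\gamma^{(i)}=\mathbf e_0-\zeta^i+(-1)^is_1\mathbf e_1$. Therefore
$$\zeta^{i+1}=\mathbf e_0+(-1)^is_1\mathbf e_1+\alpha s_2(I-H)\mathbf e_2+O(u\|\gamma^{(i)}\|).$$
It follows that $\|\gamma^{(0)}\|=\|\gamma^0\|+O(s_1)$, and inductively that $\|\gamma^{(i)}\|=2s_1+O(s_2)$ for $i\ge1$.

For small $u$, the vector multiplied by $A^\top$ in the last inner step thus has norm at least $s_1/2$. So (14) holds for both errors.

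Since $\|D^{-1}\mathbf e_1\|s_1=O(1)$ and $\|D^{-1}\|s_2=O(1)$, all iterates after $x_0$ have norm $O(1)$. Entry $0$ of their exact residual is $\alpha s_2\,\mathbf e_0^\top H\mathbf e_2+O(u)$, and $\mathbf e_0^\top H\mathbf e_2\ne0$ by (13). Lemma 1(b) gives $\mathrm{BE}(\hat x)\ge c'u^{3/4}$. ∎
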